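\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LR}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Linear Barrier for Adversarial Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
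\maketitle

\begin{abstract}
Adversarial estimators (`A-estimators') are motivated by the idea that a
flexible adversary discovers the most informative moments by itself. We ask how
much it can discover, and find that at the root-$n$ scale it does no better
than a fixed linear space. In Gaussian instrumental variable regression, every
adversary of VC capacity $\nu$ is matched, for all first stages at once, by
$O(\nu)$ linear instruments chosen in advance. Under endogeneity,
$O(\sqrt n)$ instruments bound the performance of every scale-free adversary,
whatever its size. Hence there are first stages with two neurons in $D$
variables for which no such adversary is root-$n$ consistent when $n=o(D^4)$,
although a two-step estimator is efficient once $n\gg D\log n$. For
single-index first stages of degree $k$, we determine the best error available
at capacity $D\lesssim\nu\le D^k$: it has order
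$\sqrt{\min(D,D^k/\nu)/n}$. We also obtain consequences for fixed dimension
and for $f$-GANs.
\end{abstract}

\section{Introduction}

An A-estimator, in the terminology of \citet{metzger}, solves a sample minimax
problem
\begin{equation}\label{eq:minimax}
\htheta\in\arg\min_{\theta}\ \sup_{\lambda\in\Lambda}\ \E_n\,l(\theta,\lambda,Y).
\end{equation}
Its appeal is a division of labor. The researcher lists the restrictions that
the true parameter satisfies, and the adversary $\lambda$ decides which of them
matter. If $\Lambda$ is a linear space, this reproduces the optimal weighting
of GMM. If $\Lambda$ is a neural network, one hopes for more, since a small
network can represent an optimal instrument that a linear sieve approximates
only with a huge number of terms. \citet[Section 2.4]{metzger} suggests that an
adversary may even use its capacity better than a predictive first stage does.
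This raises the question we study: \emph{which models can a given adversary
estimate well, and are there more of them than for a linear sieve of the same
size?}

The known efficiency results do not answer it. \citet[Theorem 3.4]{metzger}
proves normality for undersmoothed networks that are confined near a convex
class. \citet{vmm}, building on \citet{deepgmm}, obtain efficiency for kernel
adversaries and for networks that emulate them. \citet{kaji} obtain it for GANs
under a high-level condition on the fitted discriminator, and identify the
logistic discriminator with a method of moments. \citet{shen} reach the
variance of maximum likelihood by handing the discriminator an estimated score.
These are sufficient conditions. The efficiency of adversarial training is
discussed informally by \citet{ravuri}, but we are not aware of a bound on what
an arbitrary adversary can achieve.

There is a simple reason to expect one. The adversary is fitted to residuals.
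At the true parameter these are pure noise, and a few standard errors away they
contain a signal of bounded length in an unknown direction. The best response
is therefore mostly a fit to noise, and yet it alone determines in which
direction $\theta$ moves. We turn this observation into three results.

\begin{enumerate}
\item Every adversary of capacity $\nu$ is matched, up to an arbitrarily small
error in probability, by a linear space of $O(\nu)$ instruments that does not
depend on the first stage (Theorem~\ref{thm:lin}). For a ReLU network, $\nu$ is
at most the number of weights times the depth, up to a logarithm. The capacity
needed for efficiency over a family of first stages is thus governed by
\emph{linear} approximation of that family.
\item Under endogeneity, additional capacity cannot remove the barrier. For
every scale-free adversary, the error tail on the side of the OLS bias is at
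least that of a normal estimator based on $O(\sqrt n)$ fixed instruments
(Theorem~\ref{thm:free}). In dimension $D$, exploiting the degree-$k$ part of a
first stage of unknown orientation requires $n\gtrsim D^{2k}$, just as it does
for series 2SLS.
\item The loss can be polynomial. For single-index first stages of degree $k$,
we find the optimal rate at each capacity between $D$ and $D^k$
(Theorem~\ref{thm:rate}). Raising the capacity from $D$ to $D^{k-1}$ does not
improve it.
\end{enumerate}

Several earlier ideas enter the proofs. \citet{janssen} showed that a single
test has appreciable local power only in finitely many directions.
Theorem~\ref{thm:lin} rests on a version of this fact that is uniform over a VC
family of tests. Its entropy argument is of the kind used for estimation under
communication constraints \citep{shamir,barnes}, and Theorem~\ref{thm:rate} is
related to the communication bounds for tensor PCA of \citet{dudeja}. Its
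curvature step is familiar from spherical spin glasses \citep{gheissari}.
Theorem~\ref{thm:free} extends the classical many-instrument bias
\citep{nagar,donald} to nonlinear classes. The limitations of linear methods
that we transfer to adversaries go back to \citet{barron} and, on the sphere,
to \citet{ghorbani}.

Section~\ref{sec:examples} introduces the examples, Section~\ref{sec:theory}
states the general results, and Section~\ref{sec:app} applies them.
Definitions, supporting lemmas and the longer proofs are in the appendices.

\section{Examples}\label{sec:examples}

\subsection{Instrumental Variable Regression}

We observe instruments $Z_1,\dots,Z_n\in\R^D$ and vectors $x,y\in\R^n$ with
\begin{equation}\label{eq:model}
y=\theta_*x+u,\qquad x=g+v,\qquad \theta_*\in\R .
\end{equation}
Unless stated otherwise we condition on the instruments, and we identify a
function with its vector of sample values. Thus $g=(g(Z_i))_{i\le n}$ is the
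first stage. Our errors will be homoskedastic, so $g$ is also the optimal
instrument.

An \emph{adversary} is a set $\Lambda\subset\R^n$ together with a penalty
$J:\Lambda\to\R$ such that
\[
Q(r)=\sup_{\lambda\in\Lambda}\{\ip{\lambda}{r}-J(\lambda)\}
\]
is finite on $\R^n$. Both may depend on the instruments. The A-estimator
$\htheta$ minimizes the convex function $\theta\mapsto Q(y-\theta x)$. To
settle ties and existence, we define $\htheta\in[-\infty,\infty]$ as the
infimum of the points at which the right derivative is nonnegative. This is the
sequential definition of \citet[Section 3.1]{metzger}, with ties resolved
downward.

The choice $J(\lambda)=\|\lambda\|^2/4$ gives the objective of \citet{dikkala}
as presented in \citet[Section 2.4]{metzger}. If in addition $\Lambda$ is a
linear space $V$, with orthogonal projection $\Pi_V$, then $\htheta$ is 2SLS.
Its error has the law
\begin{equation}\label{eq:bench}
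\mathcal N\big(0,\|\Pi_Vg\|^{-2}\big),
\end{equation}
exactly when $v=0$ and approximately when the instruments are few and strong.
This is our linear benchmark. It is efficient when $g\in V$.

\subsection{Single-Index First Stages}\label{ex:index}

The standard case for neural networks is a first stage $g(z)=f(a'z)$ with an
unknown direction $a$. It has intrinsic dimension one in the sense of
\citet[condition A0b]{metzger}. A two-step estimator exploits this structure
\citep{newey,mostly}: regress $x$ on $Z$ in one half of the sample, use the fit
as the instrument in the other half, and swap the halves. This is efficient
whenever the fit is consistent in $L^2$. For a first stage made of a fixed
number of neurons, $n\gg D\log n$ suffices.

\subsection{Minimum $f$-Divergence}\label{ex:gan}

Let the data be iid from $\PP_0$, and let the generator be
$\mathrm d\PP_\theta=(1+\theta s)\dd\PP_0$ for $|\theta|\le1/\|s\|_\infty$.
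Here the score $s$ is bounded, with mean zero and variance one, so that maximum
likelihood has asymptotic variance one. The $f$-GAN minimizes
\begin{equation}\label{eq:gan}
\sup_{\lambda\in\Lambda,\ b\in\R}
\big\{\E_{\PP_\theta}[\lambda+b]-\E_nf_*(\lambda+b)\big\}.
\end{equation}
The convex conjugate $f_*$ is assumed $C^2$ near zero, with $f_*(0)=0$ and
$f_*'(0)=f_*''(0)=1$. The score plays the role of the optimal instrument.

\section{General Theory}\label{sec:theory}

\paragraph{Roadmap.} Section~\ref{sec:half} reduces the estimator to a random
half-space. Section~\ref{sec:lin} derives the linear barrier in terms of
capacity, Section~\ref{sec:free} derives it in terms of sample size, and
Section~\ref{sec:rate} turns to rates.

\paragraph{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms,
$\Phi$ for the standard normal distribution function, and $\Psi=2\Phi-1$. The
benchmark \eqref{eq:bench} gives mass $\Psi(\delta\|\Pi_Vg\|)$ to
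$(-\delta,\delta)$. A \emph{cone} is a set closed under multiplication by all
real numbers. Positive constants $c,C$ may change between occurrences, and
subscripts indicate what they depend on. We work under one of two conditions.
\begin{itemize}
\item E1: $v=0$ and $u\sim\mathcal N(0,I_n)$. The adversary is arbitrary.
\item E2: The pairs $(u_i,v_i)$ are iid $\mathcal N(0,\Omega)$, where $\Omega$
is nonsingular, $\Omega_{11}=1$ and $\Omega_{12}=\rho$. The adversary is
\emph{scale-free}: $Q=F$ or $Q=F^2$ for a nonzero seminorm $F$.
\end{itemize}

\begin{remark}[Discussion of Assumptions]
E1 is the most favorable case: there is no endogeneity, and the optimal
instrument is $x$ itself. It allows weight decay and any constraints on the
network. In E2, we have $Q=F^2$ whenever $\Lambda\ne\{0\}$ is a cone,
$J(t\lambda)=t^2J(\lambda)$ and $J(\lambda)\ge\|\lambda\|^2/4$. This covers
networks with a free output layer and kernel classes, with or without an added
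squared-norm penalty. We have $Q=F$ when $\Lambda$ is bounded and symmetric and
$J=0$. Our main results are lower bounds, so they also constrain any guarantee
over a class of error laws that includes the Gaussian one.
\end{remark}

\subsection{Adversaries Choose Half-Spaces}\label{sec:half}

The \emph{capacity} $\nu\ge1$ of an adversary is the VC dimension
(Definition~\ref{def:vc}) of the family $\mathcal S$ of sets
\[
\{g\in\R^n:\ip{\lambda}{g}+c>0\},\qquad \lambda\in\overline\Lambda,\ c\in\R .
\]
Taking the closure does not change $\nu$, because on a finite set of points all
inequalities become strict after $c$ is lowered slightly. A linear space of
dimension $m$ has capacity $m+1$. ReLU networks with $L$ layers and $W$ nonzero
parameters have capacity at most $CWL\log(2nDWL)$, by Lemma~\ref{lem:relu}.

Let $R(\delta)=0$ under E1, and let
$R(\delta)=C_\Omega\,\delta(\sqrt\nu+\delta\|g\|)$ under E2. When $\delta$ is
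of order $n^{-1/2}$ and $\|g\|$ of order $\sqrt n$, this remainder is
$O(\sqrt{\nu/n})$.

\begin{lemma}\label{lem:half}
Under E1 or E2, there is a possibly randomized rule which assigns to each
$\xi\in\R^n$ a set $S\in\mathcal S$, does not depend on $g$, and has the
following property. Write $p_g(\mu)=\PP(g\in S)$ when
$\xi\sim\mathcal N(\mu,I_n)$. Then, for all $g$ and all $\delta>0$,
\[
\PP(|\htheta-\theta_*|<\delta)\le p_g(\delta g)-p_g(-\delta g)+R(\delta).
\]
\end{lemma}

\begin{proof}[Proof under E1]
The convex function $Q$ is differentiable almost everywhere. A maximizing
sequence at $r$ satisfies $Q(r+e)\ge Q(r)+\ip{\lambda_j}{e}-o(1)$ uniformly in
$e$. It is therefore bounded, and its limit points are subgradients. Hence
$\nabla Q(r)\in\overline\Lambda$ wherever the gradient exists. The right
derivative of a convex function is monotone and right-continuous, so for each
$\theta$, almost surely,
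\begin{equation}\label{eq:sign}
\htheta>\theta\iff\ip{\nabla Q(y-\theta x)}{x}>0 .
\end{equation}
Take $S=\{g:\ip{\nabla Q(\xi)}{g}>0\}$. The residual at
$\theta=\theta_*-\delta$ is $u+\delta g$, so
$\PP(\htheta>\theta_*-\delta)=p_g(\delta g)$ for every real $\delta$. Subtract
the identities for $\delta$ and $-\delta$. The case E2 is treated in
Appendix~\ref{pf:half}.
\end{proof}

\subsection{Adversaries of Limited Capacity}\label{sec:lin}

\begin{theorem}[Linear Barrier at Capacity $\nu$]\label{thm:lin}
Assume E1 or E2. Fix $H\ge1$ and $\eps\in(0,1)$, and let $K=4e^{H^2}/\eps^2$.
There is a linear space $V\subset\R^n$ with
\[
\dim V\le\nu K\log K
\]
such that, for every first stage $g$ and every $\delta>0$ with
$\delta\|g\|\le H$,
\[
\PP(|\htheta-\theta_*|<\delta)\le\Psi(\delta\|\Pi_Vg\|)+\eps+R(\delta).
\]
\end{theorem}

\begin{proof}
We construct $V$ such that
\begin{equation}\label{eq:blind}
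|p_g(\mu)-p_g(\Pi_V\mu)|\le\eps/2
\qquad\text{for all $g$ and all $\|\mu\|\le H$.}
\end{equation}
The theorem then follows from Lemma~\ref{lem:half}, since the total variation
distance between $\mathcal N(\mu,I)$ and $\mathcal N(-\mu,I)$ is
$\Psi(\|\mu\|)$.

Start from $V_0=\{0\}$. As long as $V_{j-1}$ violates \eqref{eq:blind}, pick a
violating pair $(g_j,\mu_j)$ and let $V_j=V_{j-1}+\R\mu_j$. The dimension grows
by one at each step, so the process stops at some $V=V_N$. Let $e_j$ be a unit
vector of $V_j$ orthogonal to $V_{j-1}$.

Draw $\xi\sim\mathcal N(0,I)$ and the associated set $S$. Put
$\xi_j=\ip{\xi}{e_j}$ and $b_j=\mathbf 1\{g_j\in S\}$. The likelihood ratio
$\LR_j=\exp(\ip{\mu_j}{\xi}-\|\mu_j\|^2/2)$ is a function of $\xi_{\le j}$, and
$\E[\LR_j\mid\xi_{<j}]$ is the likelihood ratio for the mean
$\Pi_{V_{j-1}}\mu_j$. Therefore
\[
p_{g_j}(\mu_j)-p_{g_j}(\Pi_{V_{j-1}}\mu_j)=\E[\LR_j\Delta_j],\qquad
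\Delta_j=\E[b_j\mid\xi_{\le j}]-\E[b_j\mid\xi_{<j}].
\]
We have $\E\LR_j^2\le e^{H^2}$, so Cauchy--Schwarz gives $\E\Delta_j^2>1/K$.
By Pinsker's inequality, the conditional mutual information satisfies
$I(b_j;\xi_j\mid\xi_{<j})\ge2\E\Delta_j^2>2/K$.

Suppose that $N\ge\nu$, as otherwise we are done. By Sauer's lemma, the vector
$b=(b_1,\dots,b_N)$ takes at most $(eN/\nu)^\nu$ values. The chain rule yields
\[
\frac{2N}{K}\le\sum_{j\le N}I(b;\xi_j\mid\xi_{<j})=I(b;\xi_{\le N})
\le\nu\log\frac{eN}{\nu}\le\frac NK+\nu\log K,
\]
where the last step uses $\log(et)\le t$ at $t=N/(\nu K)$. Thus
$N\le\nu K\log K$.
\end{proof}

The essential point is that one space $V$ serves all first stages. This
identifies the capacity required by any family of models.

\begin{corollary}\label{cor:width}
Assume E1, and let $\mathcal G$ be any set of nonzero first stages. For
$\gamma\in(0,1]$, let $m(\gamma)$ be the least dimension of a linear space $V$
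with $\|\Pi_Vg\|\ge\gamma\|g\|$ on $\mathcal G$. Let $\nu(\gamma)$ be the least
capacity of an adversary with
$\PP(\|g\|\,|\htheta-\theta_*|<1)\ge\Psi(\gamma)$ on $\mathcal G$. Then, for
$0<\eps<\gamma$,
\[
\frac{c\,\eps^2}{\log(2/\eps)}\;m(\gamma-\eps)\ \le\ \nu(\gamma)\ \le\ m(\gamma)+1 .
\]
\end{corollary}

\begin{proof}
The upper bound is attained by 2SLS. For the lower bound, apply
Theorem~\ref{thm:lin} with $H=1$ and tolerance $\eps/3$, and use $\Psi'\ge1/3$
on $[0,1]$.
\end{proof}

\begin{remark}
It is not enough for $\Lambda$ to contain $g$. What does suffice is that $g$
can be \emph{added} to any element of $\Lambda$. Indeed, for
$J=\|\lambda\|^2/4$ we have $Q(r)=\|r\|^2-\operatorname{dist}(r,\Lambda/2)^2$.
Under E1, the property $\Lambda+\R g=\Lambda$ makes the distance constant in
$\theta$, so that $\htheta$ is exactly efficient. Condition N3 of
\citet{metzger} is an approximate form of this property. The theorem shows that
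no other mechanism can deliver efficiency in more than $O(\nu)$ orthogonal
directions.
\end{remark}

\subsection{Adversaries of Unlimited Capacity}\label{sec:free}

Theorem~\ref{thm:lin} leaves open the remedy of using a very large network.
Under endogeneity, this remedy fails.

\begin{theorem}[Linear Barrier at Sample Size $n$]\label{thm:free}
Assume E2 with $\rho>0$, and fix $H\ge1$ and $\eps\in(0,1)$. There is a
constant $C$, depending only on $(H,\eps,\Omega)$, with the following property.
For $n\ge C$ and every scale-free adversary, there is a linear space $V$ with
\[
\dim V\le C\sqrt n
\]
such that, for all $\|g\|\le H\sqrt n$ and all $0<\delta\le H/\sqrt n$,
\[
\PP(\htheta-\theta_*>\delta)\ge\Phi(-\delta\|\Pi_Vg\|)-\eps .
\]
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{pf:free}, and the case $\rho<0$ is its mirror
image. The space $V$ is spanned by the leading eigenvectors of the averaged
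Hessian $M=\E[F(u)(uu'-I)]$. Informally, endogeneity tilts the criterion by
$\rho F(u)$, while its curvature in $\theta$ is $g'Mg$. Homogeneity forces
$\operatorname{tr}M=\E F(u)$. The displacement is thus about
$\rho\operatorname{tr}M/g'Mg$, and the size of the adversary cancels. This
ratio can be $O(n^{-1/2})$ in at most $O(\sqrt n)$ orthogonal directions. The
proof must work without a pointwise Hessian, since the best response of a
nonconvex adversary jumps.
\end{remark}

\subsection{Convergence Rates}\label{sec:rate}

We now measure how large the error is when root-$n$ consistency fails. Let the
instruments lie on the unit sphere of $\R^D$. Let $\HH_k$ be the space of
spherical harmonics of degree $k$, of dimension $N_k\asymp D^k$, and let
$\phi_k(a)\in\HH_k$ be the normalized single-index harmonic with direction $a$
(Definition~\ref{def:harm}). For example, $\phi_2(a)$ is proportional to
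$(a'z)^2-1/D$. We assume that
\begin{equation}\label{eq:design}
\tfrac12\|f\|_{L^2}^2\le\tfrac1n\textstyle\sum_if(Z_i)^2\le2\|f\|_{L^2}^2
\qquad\text{for all }f\in\HH_k .
\end{equation}
For iid uniform instruments, the matrix Chernoff bound
\citep[Theorem 1.1]{tropp} shows that this fails with probability at most
$2N_ke^{-n/(8N_k)}$.

\begin{theorem}[Optimal Rate at Capacity $\nu$]\label{thm:rate}
Let $k\ge2$ and $D\ge4$. Assume \eqref{eq:design} and either E1 or E2. Let
$g=\phi_k(a)$, where $a$ is uniform on the sphere and independent of the
errors. Then the following hold, with $C$ depending only on $k$ and $\Omega$.
\begin{itemize}
\item[i)] For every adversary of capacity at most $\nu$, and all
$0<h\le c_k\sqrt D$,
\[
\PP(\sqrt n\,|\htheta-\theta_*|<h)\le C\,h(\sqrt\nu+h)\,D^{-k/2}.
\]
\item[ii)] Let $C_kD\le\nu\le D^k$ and
\[
r_n=\sqrt{\min(D,\ D^k/\nu)/n}.
\]
Every adversary of capacity at most $\nu$ satisfies
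$\PP(|\htheta-\theta_*|<\eta r_n)\le C\eta$ for all $\eta>0$. Under E1, some
such adversary satisfies $\E(\htheta-\theta_*)^2\le C_kr_n^2$.
\end{itemize}
\end{theorem}

\begin{remark}
The proof is in Appendix~\ref{pf:rate}. The rate $\sqrt{D/n}$ is attained by a
single neuron with the correct activation, and the rate $\sqrt{D^k/(\nu n)}$ by
$\nu$ random linear instruments. No adversary improves on the better of these
two. The convergence rates of \citet[Theorem 3.1]{metzger} charge $\htheta$ for
the entropy of the adversary. Part ii) shows that such a charge can be real
even when $\theta$ is a scalar and the adversary contains $g$ exactly.
\end{remark}

\section{Application to Examples}\label{sec:app}

\subsection{Instrumental Variable Regression}

Let the $Z_i$ be iid uniform on the sphere. Let $g_0$ have unit $L^2$ norm, and
let $\gamma_k$ be the norm of its projection onto the polynomials of degree at
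most $k$. The first stage is $g(z)=g_0(Oz)$ for a uniformly random orthogonal
matrix $O$. The instruments, $O$ and the errors are independent. We let
$n,D\to\infty$ with $k$ and $\Omega$ fixed, while $g_0$ and the adversary may
vary.

\begin{proposition}\label{prop:stair}
For every fixed $h>0$:
\begin{itemize}
\item[i)] Under E1 or E2, if the capacity is bounded by a sequence
$\nu=o(\min(D^{k+1},n/\log n))$, then
\[
\PP(\sqrt n\,|\htheta-\theta_*|<h)\le\Psi(h\gamma_k)+o(1).
\]
\item[ii)] Under E2 with $\rho>0$, if $n=o(D^{2k+2})$, then at any capacity
\[
\PP(\sqrt n\,(\htheta-\theta_*)>h)\ge\Phi(-h\gamma_k)-o(1).
\]
\end{itemize}
In either case, a centered normal limit has variance at least
$1/\limsup\gamma_k^2$, and $\htheta$ is not root-$n$ consistent if
$\gamma_k\to0$.
\end{proposition}

\begin{proof}
Split $g=g^{\le}+g^{>}$ at degree $k$, and let $\alpha_m$ be the squared norm
of the component of $g_0$ in $\HH_m$. Given the instruments, averaging over $O$
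gives $\E\|g\|^2=n$ and $\E\|g^\le\|^2=n\gamma_k^2$. By Schur orthogonality,
the conditional second moment matrix $\Xi$ of $g^>$ has entries
$\sum_{m>k}\alpha_mP_m(Z_i'Z_j)$.

Thus $\Xi$ is the Gram matrix of the iid vectors
$(\sqrt{\alpha_m}\,\phi_m(Z_i))_{m>k}$. They have norm at most one, and their
second moment operator $\Sigma$ has norm at most $1/N_{k+1}$. For such vectors,
\citet[Theorem 5.48]{vershynin12} gives $\E\|\Xi\|\le C(n\|\Sigma\|+\log n)$,
first for finitely many $m$ and then by monotone convergence.

Given the instruments, let $V$ be the space of Theorem~\ref{thm:lin} or
\ref{thm:free}, and let $d$ be the stated bound on its dimension. Since $V$
does not depend on $O$,
\[
\frac{\E\|\Pi_Vg^>\|^2}{n}\le\frac{d\,\E\|\Xi\|}{n}
\le C_k\,d\Big(D^{-k-1}+\frac{\log n}{n}\Big)\to0 .
\]
Hence $\E\|\Pi_Vg\|/\sqrt n\le\gamma_k+o(1)$. Apply the theorems with
$\delta=h/\sqrt n$, and use Jensen's inequality: $\Psi$ is concave on
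$[0,\infty)$, and $\Phi(-t)=(1-\Psi(t))/2$. By Markov's inequality, the
restrictions on $\|g\|$ fail with probability at most $(1+h^2)/H^2$, and in
case i) we have $R(\delta)\to0$ when they hold. Finally let $H\to\infty$ and
$\eps\to0$.
\end{proof}

\begin{remark}
If the adversary is invariant under rotations of its input, as a network with
an unrestricted first layer is, the probabilities do not depend on $O$. The
bounds then hold for $g_0$ itself. Both powers of $D$ are sharp: 2SLS on all
polynomials of degree at most $k+1$ has capacity of order $D^{k+1}$, and its
many-instrument bias is negligible when $n\gg D^{2k+2}$.
\end{remark}

\subsection{Single-Index First Stages}

Apply Proposition~\ref{prop:stair} with $k=1$. For the single neuron
$g_0(z)=\sqrt{2D}\max(z_1,0)$, we have $\gamma_1^2\to1/2+1/\pi\approx0.82$.
This is the efficiency of ordinary linear instruments, and it bounds that of
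every adversary covered by the proposition. For the two-neuron first stage
$g_0\propto|z_1|-\E|z_1|$, we have $\gamma_1=0$. Under endogeneity, no
scale-free adversary is then root-$n$ consistent when $n=o(D^4)$. The two-step
estimator of Section~\ref{ex:index} is efficient in both examples once
$n\gg D\log n$.

When $D$ is fixed and the adversary grows, efficiency is possible, in agreement
with the earlier literature. The ambient dimension still governs how fast it is
approached.

\begin{proposition}\label{prop:fixed}
Assume E1, and let the instruments form the regular grid with $n$ points and
spacing $n^{-1/D}$ in $(0,1]^D$. Fix $p>0$. For every adversary of capacity
$\nu\le c_Dn$, there is a first stage $g(z)=f(a'z)$, with $a\in[0,1]^D$ and $f$
of $p$-H\"older norm at most $C_p$, such that
\[
\|g\|^2\,\E(\htheta-\theta_*)^2\ge1+c_{p,D}\,\nu^{-2p/D}.
\]
\end{proposition}

The efficient value of the left side is one. The exponent $2p/D$ is that of
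linear approximation in $D$ variables, whereas networks approximate these first
stages at a rate that depends only on their intrinsic dimension.

\begin{proof}
Let $q=\lceil(C\nu)^{1/D}\rceil<n^{1/D}/2$ and $\alpha=q^{-p}$. On the grid,
the functions $e_0=n^{-1/2}$ and $e_j=\sqrt{2/n}\cos(2\pi j'z)$, for
$j\in\{1,\dots,q\}^D$, are orthonormal. Each $g_j=\sqrt n(e_0+\alpha e_j)$ has
the required form, with $a=j/q$ and $f(t)=1+\sqrt2\alpha\cos(2\pi qt)$.

Fix $j$ and let $X=\ip{g_j}{u}/\|g_j\|$. Adding $tg_j$ to $u$ shifts $\htheta$
by $t$. Hence $\|g_j\|(\htheta-\theta_*)=X+\eta_j$ with $\eta_j$ independent of
$X$, and the normalized risk is $1+\E\eta_j^2$. With
$b_j=\mathbf 1\{\htheta>\theta_*\}$,
\[
\E[X_+-b_jX]=(2\pi)^{-1/2}\,\E[1-e^{-\eta_j^2/2}]\le\E\eta_j^2 .
\]
Write $\xi_j=\ip{e_j}{u}$. The map $t\mapsto t_+-b_jt$ is nonnegative and
1-Lipschitz, so
\[
\sqrt{1+\alpha^2}\,(X_+-b_jX)\ge
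\max\big\{0,\ \alpha((\xi_j)_+-b_j\xi_j)-|\xi_0|\big\}.
\]
By \eqref{eq:sign}, $b_j=\mathbf 1\{g_j\in S\}$ for a single random
$S\in\mathcal S$. Lemma~\ref{lem:vc} therefore bounds the conditional mean of
$q^{-D}\sum_jb_j\xi_j$ given $\xi_0$ by $C\sqrt{\nu/q^D}$. With a large enough
constant in $q$, the average over $j$ of the last display has conditional mean
at least $(\alpha/4-|\xi_0|)_+$. The expectation of this is at least
$c\alpha^2$, so $\E\eta_j^2\ge c\alpha^2$ for some $j$.
\end{proof}

\subsection{Minimum $f$-Divergence}

In the setting of Section~\ref{ex:gan}, let $\Lambda$ be a fixed cone in a
finite-dimensional space $\mathcal F$ of bounded, centered functions. Define
its capacity, and define $Q$ with $J=\|\lambda\|^2/2$, using the inner product
of $L^2(\PP_0)$. One example is a centered network with $m$ real output
weights, whose bounded hidden units are described by $B$ bits in total. This is
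a union of $2^B$ spaces of dimension at most $m$, so $\nu\le C(B+m)$ by Sauer's
lemma, although $\dim\mathcal F$ can be exponential in $B$.

\begin{proposition}
Let $H$, $\eps$ and $K$ be as in Theorem~\ref{thm:lin}, and let $\xi$ be
standard normal in $\mathcal F$. There is a space $V\subset\mathcal F$ with
$\dim V\le\nu K\log K$ such that
\[
\lim_{n\to\infty}\PP(\sqrt n\,|\htheta|<h)\le\Psi(h\|\Pi_Vs\|)+\eps,
\qquad 0<h\le H,
\]
for every score $s$ for which $t\mapsto Q(\xi-t\Pi_{\mathcal F}s)$ almost
surely has a unique minimizer.
\end{proposition}

The first term on the right is the limit for the optimally weighted method of
moments that matches the functions in $V$. So the $f$-GAN does no better than
$O(\nu)$ moments chosen without knowledge of the score.

\begin{proof}
We follow the usual argument for minimum distance estimators \citep{pollard}.
Put $\theta=t/\sqrt n$ and divide $(\lambda,b)$ by $\sqrt n$. Uniformly on
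bounded sets, $n$ times the objective in \eqref{eq:gan} equals
\[
t\ip{\lambda}{s}-\sqrt n\,\E_n\lambda-\tfrac12\|\lambda\|^2-\tfrac12b^2+o_\PP(1).
\]
The objective is concave on $\mathcal F\times\R$ and vanishes at the origin, so
with probability close to one it is negative outside a large ball. The rescaled
criterion thus converges, in finite-dimensional distributions, to
$Q(\xi-t\Pi_{\mathcal F}s)$. For convex processes whose limit has a unique
minimizer, this implies convergence in law of the minimizers \citep{kato}. The
limit is the A-estimator under E1, with $\mathcal F$ in place of $\R^n$ and
$g=\Pi_{\mathcal F}s$. Its law is continuous, being a Gaussian convolution as
in the previous proof. Now apply Theorem~\ref{thm:lin}.
\end{proof}

\section{Conclusion}

A flexible adversary finds restrictions that are violated by a wide margin,
which is what consistency requires. Efficiency depends on violations at the
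level of the noise, and at that level the adversary is no better than a fixed
linear space. The dimension of this space is limited by the capacity and, under
endogeneity, by $\sqrt n$. Predictive first stages and score-based
discriminators escape the barrier because they are built from the regressor or
the score, which the adversary sees only through the residual.

Our results concern exact minimax solutions, a scalar parameter, and objectives
that are affine in that parameter. They do not cover continuous-updating
objectives. Nor do they cover training that stops short of a best response,
where an adversary might retain a direction it learned while $\theta$ was still
far from the truth.

\appendix

\section{Definitions}

\begin{definition}[VC Dimension]\label{def:vc}
The VC dimension $\nu$ of a family of sets is the largest number of points from
which the family picks out every subset. By Sauer's lemma, it picks out at most
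$(eN/\nu)^\nu$ subsets of any $N\ge\nu$ points.
\end{definition}

\begin{definition}[Spherical Harmonics]\label{def:harm}
Let $\sigma$ be the uniform probability on the unit sphere of $\R^D$. The space
$\HH_m\subset L^2(\sigma)$ consists of the homogeneous harmonic polynomials of
degree $m$. These spaces are mutually orthogonal. Their dimensions $N_m$ are
nondecreasing in $m$, and $N_m\asymp D^m$ for fixed $m$. The Gegenbauer
polynomials are given by $P_0=1$, $P_1(t)=t$ and
\begin{equation}\label{eq:rec}
(m+D-2)P_{m+1}(t)=(2m+D-2)\,tP_m(t)-mP_{m-1}(t).
\end{equation}
We write $\phi_m(a)$ for the function $z\mapsto\sqrt{N_m}P_m(a'z)$. The
following facts are standard \citep[Chapter 1]{dai}. For $f\in\HH_m$, we have
$\partial_if\in\HH_{m-1}$ and
\begin{gather*}
\ip{f}{\phi_m(a)}=f(a)/\sqrt{N_m},\qquad
\ip{\phi_m(a)}{\phi_m(b)}=P_m(a'b),\\
\textstyle\sum_i\|\partial_if\|_{L^2}^2=m(2m+D-2)\|f\|_{L^2}^2 .
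\end{gather*}
\end{definition}

\section{Supporting Lemmas}

\begin{lemma}[Gaussian Processes over VC Families]\label{lem:vc}
Let $\mathcal A$ be a family of measurable sets of VC dimension at most $\nu$
in a probability space with measure $\mu$. Let $\phi$ be a square-integrable
map from that space to a Euclidean space, with
$\Sigma=\int\phi\phi'\dd\mu$. For a standard normal vector $u$,
\[
\E\sup_{A\in\mathcal A}\Big|\int_A\ip{\phi}{u}\dd\mu\Big|\le C\sqrt{\nu\|\Sigma\|}.
\]
In particular, every adversary of capacity $\nu$ satisfies
\begin{equation}\label{eq:width}
\E\sup_{0\ne\lambda\in\overline\Lambda}|\ip{\lambda}{u}|/\|\lambda\|\le C\sqrt\nu .
\end{equation}
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, the increment of the process between $A$ and $A'$ has
standard deviation at most
$\|\Sigma\|^{1/2}\|\mathbf 1_A-\mathbf 1_{A'}\|_{L^2(\mu)}$. The covering
numbers of $\mathcal A\cup\{\emptyset\}$ in $L^2(\mu)$ are at most
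$(2/\eps)^{C\nu}$, and Dudley's integral gives the bound
\citep[Theorems 8.3.18 and 8.1.3]{vershynin18}. For \eqref{eq:width}, take
$\mu=\mathcal N(0,I)$ and $\phi(a)=a$, and note that
$\lambda/\|\lambda\|=\sqrt{2\pi}\int_{\ip{\lambda}{a}>0}a\dd\mu(a)$.
\end{proof}

\begin{lemma}[Capacity of Neural Networks]\label{lem:relu}
ReLU networks with $D$ inputs, $L$ layers and at most $W$ nonzero parameters
have capacity at most $CWL\log(2nDWL)$. The cone
$\{t\phi_k(a):t\in\R,\ \|a\|=1\}$ has capacity at most $C_kD$.
\end{lemma}

\begin{proof}
By Warren's bound, $N\ge W$ polynomials of degree at most $L$ in $W$ variables
have at most $2(2eNL/W)^W$ patterns of positivity
\citep[Theorem 8.3]{anthony}. The second claim follows, because
$\ip{t\phi_k(a)}{g}+c$ is a polynomial of degree at most $k+1$ in the $D+2$
variables $(a,t,c)$.

For the first claim we use the layerwise partition of \citet{bhlm}. After
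deleting unused units, there are at most $W$ hidden units and at most
$(CDW)^{2W}$ possible graphs. Fix a graph. Given the activation patterns of the
earlier layers at $Z_1,\dots,Z_n$, the inputs to the next layer are at most
$nW$ polynomials of degree at most $L$ in the parameters. So the parameter
space splits into at most $(CnWL)^{WL}$ cells, on each of which every
$\lambda(Z_i)$ is such a polynomial. Within a cell, the quantities
$\ip{\lambda}{g_j}+c$, $j\le N$, have at most $(CNL)^{W+1}$ patterns.
Shattering $N$ points thus requires
$2^N\le(CDW)^{2W}(CnWL)^{WL}(CNL)^{W+1}$, which gives the claim.
\end{proof}

For a convex function $F$ on $\R^n$, write
$\Gamma(m,w)=F(m+w)+F(m-w)-2F(m)\ge0$.

\begin{lemma}[Stability of Directional Derivatives]\label{lem:convex}
If $F$ is convex and differentiable at $m\pm(w-b)$, then
\[
\ip{\nabla F(m+w-b)-\nabla F(m-w+b)}{b}\le\Gamma(m,w).
\]
\end{lemma}

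\begin{proof}
Subtracting an affine function from $F$ changes neither side, so we may assume
that $F\ge0=F(m)$. By convexity,
$\ip{\nabla F(m+w-b)}{b}\le F(m+w)-F(m+w-b)\le F(m+w)$. Likewise
$\ip{\nabla F(m-w+b)}{-b}\le F(m-w)$. Add the two inequalities.
\end{proof}

\begin{lemma}[Curvature of a Seminorm]\label{lem:curv}
Let $F$ be a seminorm with Lipschitz constant exactly one, and let
$u\sim\mathcal N(0,I_n)$. Put $\omega=\E F(u)$ and $M=\E[F(u)(uu'-I)]$. Then:
\begin{itemize}
\item[i)] $M$ is positive semidefinite, and $\operatorname{tr}M=\omega$.
\item[ii)] If $\|\mu\pm w\|\le B$ and $\mathcal E$ is the event that
$\ip{u}{\mu\pm w}\le\tau$ for both signs, then
$\E[\Gamma(u+\mu,w)\mathbf 1_{\mathcal E}]\le e^{\tau+B^2/2}\,w'Mw$.
\item[iii)] For all $\mu$ and $0<t\le1/2$, we have
$\PP(F(u+\mu)\le t\omega)\le2t^{2/3}$.
\end{itemize}
\end{lemma}

\begin{proof}
i) $M$ is the Hessian at zero of the convex function $\mu\mapsto\E F(u+\mu)$.
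Differentiating the $\mathcal N(0,t^2I)$ density shows that
$\operatorname{tr}M$ is the derivative of $\E F(tu)=t\omega$ at $t=1$.

ii) We prove this for every convex Lipschitz $F$. Mollification converges
uniformly, so we may assume that $F$ is smooth with bounded Hessian. Let
$f=w'(\nabla^2F)w\ge0$, so that $\E f(u)=w'Mw$ and
\[
\Gamma(u+\mu,w)=\int_{-1}^1(1-|t|)\,f(u+\mu+tw)\dd t .
\]
For $a=\mu+tw$ we have $\|a\|\le B$, and $\ip{u}{a}\le\tau$ on $\mathcal E$. A
change of variables gives
\[
\E[f(u+a)\mathbf 1\{\ip ua\le\tau\}]
=\E\big[f(u)e^{\ip ua-\|a\|^2/2}\mathbf 1\{\ip{u-a}{a}\le\tau\}\big]
\le e^{\tau+B^2/2}\,\E f(u).
\]

iii) There is a unit vector $\ell$ with $F\ge|\ip{\ell}{\cdot}|$, so the
probability is at most $t\omega$. Also, $F(u+\mu)$ has mean at least $\omega$
by convexity and symmetry, and variance at most one by the Gaussian Poincar\'e
inequality. So the probability is at most $4/\omega^2$. The smaller of the two
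bounds is at most $(t\omega)^{2/3}(4/\omega^2)^{1/3}\le2t^{2/3}$.
\end{proof}

\section{Proofs}

\subsection{Lemma~\ref{lem:half} under E2}\label{pf:half}

For almost every $r$, the gradient $\nabla Q(r)$ is a positive multiple of the
unit vector $\ell(r)=\nabla F(r)/\|\nabla F(r)\|$, and $\ell(tr)=\ell(r)$ for
$t>0$. Let $d=\sqrt{\det\Omega}$. Given $\xi$, draw an independent
$\zeta_0\sim\mathcal N(0,1)$ and set
\[
A=\ip{\ell(\xi)}{\xi},\qquad
S=\{g:\ip{\ell(\xi)}{g}+\rho A+d\zeta_0>0\}\in\mathcal S .
\]
It suffices to show that, for real $\delta$,
\[
|\PP(\htheta>\theta_*-\delta)-p_g(\delta g)|\le
C_\Omega|\delta|(\sqrt\nu+|\delta|\|g\|).
\]
Since $\nu\ge1$, we may assume that $|\delta|$ is below a small constant
depending on $\Omega$.

Let $s^2=1+2\delta\rho+\delta^2\Omega_{22}$. The residual at $\theta_*-\delta$
is $s\xi$, where $\xi\sim\mathcal N(\delta g/s,I)$. Regressing $v$ on
$u+\delta v$ gives
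\[
sx=b\,g+(\rho+\delta\Omega_{22})\xi+d\zeta,\qquad b=(1+\delta\rho)/s,
\]
with $\zeta$ standard normal and independent of $\xi$. Write
$B=\ip{\ell(\xi)}{g}$. By \eqref{eq:sign},
\[
\PP(\htheta>\theta_*-\delta\mid\xi)
=\Phi\big([bB+(\rho+\delta\Omega_{22})A]/d\big).
\]
We have $b=1+O(\delta)$, so the bracket equals $b(B+\rho A)+O(\delta)A$.
Moreover $\sup_t|\Phi(bt)-\Phi(t)|\le C|b-1|$. The display therefore differs
from $\PP(g\in S\mid\xi)=\Phi((B+\rho A)/d)$ by at most
$C_\Omega|\delta|(1+|A|)$. By \eqref{eq:width},
$\E|A|\le C\sqrt\nu+|\delta|\|g\|/s$. Finally, changing the mean of $\xi$ from
$\delta g/s$ to $\delta g$ costs at most $C_\Omega\delta^2\|g\|$ in total
variation. \qed

\subsection{Theorem~\ref{thm:free}}\label{pf:free}

Rescaling $F$ does not change $\htheta$, so we normalize it as in
Lemma~\ref{lem:curv}. All constants below depend only on $(H,\eps,\Omega)$. Let
$V$ be spanned by eigenvectors for the $N=\lceil C_0\sqrt n\rceil$ largest
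eigenvalues of $M$, where $C_0$ is chosen below. We take $n$ large enough that
$N\le n$ and $\rho\delta\le1/2$. By Lemma~\ref{lem:curv}i),
\begin{equation}\label{eq:flat}
w'Mw\le\omega\|w\|^2/N\qquad\text{for all }w\perp V.
\end{equation}

\emph{Step 1: the endogenous tilt.} The vector
$\tilde x=x-\rho u\sim\mathcal N(g,(\det\Omega)I)$ is independent of $u$. For a
constant $C_1$, we have $\|\tilde x\|\le C_1\sqrt n$ with probability at least
$1-\eps$. Condition on such a value of $\tilde x$. Put
$\tilde\delta=\delta/(1-\rho\delta)$ and $\xi=u-\tilde\delta\tilde x$. The
residual at $\theta_*+\delta$ is $(1-\rho\delta)\xi$, and
$x=\rho\xi+(1+\rho\tilde\delta)\tilde x$ with $1\le1+\rho\tilde\delta\le2$.
Euler's identity gives $\ip{\nabla F(\xi)}{\xi}=F(\xi)$. By \eqref{eq:sign}, we
thus have $\htheta>\theta_*+\delta$ almost surely on the event
\begin{equation}\label{eq:tilt}
\ip{\nabla F(\xi)}{\tilde x}>-\rho F(\xi)/2 .
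\end{equation}

\emph{Step 2: removing the shift orthogonal to $V$.} Define
\[
b=\frac{\eps\tilde x}{C_1\sqrt n},\qquad
w=\frac{\tilde\delta}{2}(\tilde x-\Pi_V\tilde x),\qquad
m=\xi+w-b,\qquad
\xi^\circ=u-\tilde\delta\Pi_V\tilde x-2b .
\]
Then $m-w+b=\xi$ and $m+w-b=\xi^\circ$, so Lemma~\ref{lem:convex} gives
\begin{equation}\label{eq:compare}
\ip{\nabla F(\xi)}{\tilde x}\ge\ip{\nabla F(\xi^\circ)}{\tilde x}
-\frac{C_1\sqrt n}{\eps}\,\Gamma(m,w).
\end{equation}
Write $m=u+\mu$. The vectors $\mu\pm w$ and $w$ have norm at most
$B=2HC_1+1$. Choose the constant $\tau$ such that $2\Phi(-\tau/B)\le\eps$. By
Lemma~\ref{lem:curv}ii), \eqref{eq:flat} and Markov's inequality,
$\Gamma(m,w)\le C_2\omega/N$ with probability at least $1-2\eps$. By
Lemma~\ref{lem:curv}iii), $F(\xi)\ge c_1\omega$ with probability at least
$1-\eps$.

Neither $C_2$ nor $c_1$ depends on $C_0$. Take $C_0>2C_1C_2/(\eps\rho c_1)$.
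Outside an event of probability $3\eps$, the term subtracted in
\eqref{eq:compare} is then less than $\rho F(\xi)/2$. On the remaining event,
$\ip{\nabla F(\xi^\circ)}{\tilde x}\ge0$ implies \eqref{eq:tilt}.

\emph{Step 3: symmetry.} Since $\nabla F$ is odd, the set
$\{r:\ip{\nabla F(r)}{\tilde x}\ge0\}$ has standard Gaussian measure at least
$1/2$. By the Neyman--Pearson lemma, its measure under $\mathcal N(a,I)$ is at
least $\Phi(-\|a\|)$. As $\|b\|\le\eps$, we conclude that
\[
\PP(\htheta>\theta_*+\delta\mid\tilde x)\ge
\Phi(-\tilde\delta\|\Pi_V\tilde x\|-2\eps)-3\eps .
\]
It remains to average over $\tilde x$. We have
\[
\E\|\tilde\delta\Pi_V\tilde x-\delta\Pi_Vg\|
\le2\delta\sqrt{N\det\Omega}+2\rho\delta^2\|g\|=O(n^{-1/4}).
\]
Since $\Phi$ is $\tfrac12$-Lipschitz, the claim follows for large $n$ with
$6\eps$ in place of $\eps$. \qed

\subsection{Theorem~\ref{thm:rate}}\label{pf:rate}

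Let $T:\HH_k\to\R^n$ be evaluation at the instruments, and write
$g_a=T\phi_k(a)$. By \eqref{eq:design}, $\|T\|^2\le2n$. Evaluating at
$\phi_k(Z_1)$ shows that $N_k\le2n$. Hence $R(h/\sqrt n)$ is of the order
claimed in part i). For real $\delta$, put $\beta=\delta\sqrt{2n}$ and
$q(\beta)=\int p_{g_a}(\delta g_a)\dd\sigma(a)$. By Lemma~\ref{lem:half}, part
i) follows from
\begin{equation}\label{eq:goal}
|q(\beta)-q(0)|\le C_k|\beta|(\sqrt\nu+|\beta|)D^{-k/2}
\qquad\text{for }|\beta|\le c_k\sqrt D .
\end{equation}

\emph{Step 1: reduction to a posterior covariance.} Let $G$ and $\zeta$ be
independent standard normal vectors in $\HH_k$ and $\R^n$. If
$X=\beta\phi_k(a)+G$, then
\[
TX/\sqrt{2n}+\big(I-TT^*/(2n)\big)^{1/2}\zeta\sim\mathcal N(\delta g_a,I).
\]
So $S$ can be generated from $X$ by a rule that depends on neither $a$ nor
$\beta$. Let
\[
\LR_a=e^{\beta\ip{G}{\phi_k(a)}-\beta^2/2},\qquad
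Y_S(G)=\int\mathbf 1\{g_a\in S\}\,\LR_a\dd\sigma(a).
\]
With $S$ generated from $X=G$, we have $q(\beta)=\E Y_S(G)$ and
$q(0)=\E\,\sigma\{a:g_a\in S\}$. For a fixed set $S$, the mean of $Y_S(G)$ is
$\sigma\{a:g_a\in S\}$. Therefore
\[
|q(\beta)-q(0)|\le\E\sup_{S\in\mathcal S}|Y_S(G)-\E Y_S(G)|
\le\frac\pi2\,\E\sup_{S\in\mathcal S}|\ip{\nabla Y_S(G)}{G'}|,
\]
where $G'$ is an independent copy of $G$. The second inequality is the
Maurey--Pisier inequality \citep[Theorem 2.2]{pisier}. It applies to finite
subfamilies, and extends to $\mathcal S$ by separability in $L^1(\sigma)$.

Put $\bar\LR=\int\LR_a\dd\sigma$, and let $\sigma_G$ be the probability with
density $\LR_a/\bar\LR$. Let $\Sigma_G$ be the covariance operator of
$\phi_k(a)$ under $\sigma_G$, and define
\[
\chi_m=N_m\Big\|\int\phi_m\dd\sigma_G\Big\|^2
=\sup_{f\in\HH_m,\ \|f\|=1}\Big(\int f\dd\sigma_G\Big)^2 .
\]
We have
$\nabla Y_S(G)=\beta\bar\LR\int\mathbf 1\{g_a\in S\}\phi_k(a)\dd\sigma_G(a)$.
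Split $\phi_k(a)$ into its mean under $\sigma_G$ and the remainder, and apply
Lemma~\ref{lem:vc} to the remainder, conditionally on $G$. This gives
\begin{equation}\label{eq:two}
|q(\beta)-q(0)|\le C|\beta|\Big(\sqrt\nu\,\E\big[\bar\LR\|\Sigma_G\|^{1/2}\big]
+N_k^{-1/2}\,\E\big[\bar\LR\chi_k^{1/2}\big]\Big).
\end{equation}

\emph{Step 2: posterior means.} Let $t=a'b$ for independent uniform $a$ and
$b$. Since $\E[\LR_a\LR_b]=e^{\beta^2P_k(a'b)}$,
\[
\E[\bar\LR^2\chi_m]=N_m\,\E\big[P_m(t)\,e^{\beta^2P_k(t)}\big].
\]
Induction in \eqref{eq:rec} gives $|P_m(t)|\le C_m(|t|+D^{-1/2})^m$. As
$k\ge2$, a small choice of $c_k$ ensures that
$\beta^2|P_k(t)|\le(Dt^2+1)/8$. The even moments of $\sqrt D\,t$ are at most
those of a standard normal variable. By Cauchy--Schwarz, for every $j\ge0$,
\[
\E\big[(|t|+D^{-1/2})^j\,e^{\beta^2|P_k(t)|}\big]\le C_jD^{-j/2}.
\]
We deduce that
\begin{equation}\label{eq:chi}
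\E[\bar\LR^2\chi_m]\le C_k\quad(0\le m<k),\qquad
\E[\bar\LR^2\chi_k]\le C_k\beta^2 .
\end{equation}
For $m=0$ this is the case $j=0$. For $m=k$, orthogonality of the polynomials
lets us subtract $1$ from the exponential, which gives the bound
$C_kN_k\beta^2D^{-k}$. For $1\le m<k$, we may subtract $1+\beta^2P_k$, which
gives
\[
C_kN_m\beta^4D^{-m/2-k}\le C_kD^{2+m/2-k}.
\]
This is bounded when $k\ge3$. In the remaining case $k=2$ and $m=1$, the
expectation vanishes by parity.

\emph{Step 3: posterior variances.} Along a unit-speed great circle,
$U(a)=\ip{G}{\phi_k(a)}$ is a trigonometric polynomial of degree at most $k$.
By Bernstein's inequality, its first two derivatives are bounded by
$k\|U\|_\infty$ and $k^2\|U\|_\infty$. The first bound shows that
$\|U\|_\infty$ is at most twice the maximum of $|U|$ over a geodesic
$1/(2k)$-net, which can be taken to have at most $(Ck)^D$ points. Each $U(a)$
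is standard normal, so the event $\mathcal E=\{\|U\|_\infty\le C_k\sqrt D\}$
has probability at least $1-e^{-D}$.

On $\mathcal E$, the second bound shows that the spherical Hessian of
$\beta U$ has norm at most $D/4$, provided that $c_k$ is small. The sphere has
Ricci curvature $D-2\ge D/2$, so $\sigma_G$ has Bakry--\'Emery curvature at
least $D/4$. This implies the Poincar\'e inequality
\[
\operatorname{Var}_{\sigma_G}(f)\le\frac4D\int\|\nabla f\|^2\dd\sigma_G
\]
\citep[Proposition 4.8.1]{bakry}, which remains true with the larger Euclidean
gradient in place of the spherical one.

Let $\kappa_m$ be the supremum of $\int f^2\dd\sigma_G$ over unit vectors
$f\in\HH_m$. For such an $f$ with $1\le m\le k$, Definition~\ref{def:harm}
gives, on $\mathcal E$,
\[
\operatorname{Var}_{\sigma_G}(f)\le\frac4D\,m(2m+D-2)\,\kappa_{m-1}
\le C_k\kappa_{m-1}.
\]
Hence $\kappa_m\le C_k\kappa_{m-1}+\chi_m$, with $\kappa_0=\chi_0=1$. Taking
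$m=k$ in the variance bound, we obtain on $\mathcal E$
\[
\|\Sigma_G\|\le C_k\kappa_{k-1}/N_k\le C_kD^{-k}\sum_{m<k}\chi_m .
\]
Off $\mathcal E$ we use $\|\Sigma_G\|\le1$. By Cauchy--Schwarz and
\eqref{eq:chi},
\[
\E\big[\bar\LR\|\Sigma_G\|^{1/2}\big]\le C_k(D^{-k/2}+e^{-D/2})\le C_kD^{-k/2}.
\]
Inserting this and \eqref{eq:chi} into \eqref{eq:two} proves \eqref{eq:goal},
and with it part i).

\emph{Step 4: part ii).} For small $\eta$, apply part i) with
$h=\eta\sqrt n\,r_n$. Then $h\le\eta\sqrt D\le\sqrt\nu$ and
$h\sqrt\nu D^{-k/2}\le\eta$, which gives the lower bound. For larger $\eta$ the
bound is trivial.

For the upper bound, assume E1 and take $J=\|\lambda\|^2/4$. By
\eqref{eq:design}, $\|g_a\|^2\ge n/2$. First let $\Lambda$ be the cone of all
multiples of the vectors $g_a$. Its capacity is at most $C_kD$ by
Lemma~\ref{lem:relu}. Here $F(r)=\sup_a|\ip{g_a}{r}|/\|g_a\|$, so
$F(g)=\|g\|$. Since $F(u-(\htheta-\theta_*)g)\le F(u)$, the triangle inequality
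gives $|\htheta-\theta_*|\le2F(u)/\|g\|$. By \eqref{eq:width} and
$\operatorname{Var}F(u)\le1$, the mean squared error is at most $C_kD/n$.

Next let $V$ be a uniformly random subspace of $T\HH_k$, of dimension
$m=\min(\lfloor\nu\rfloor-1,N_k)$. Its capacity is at most $\nu$. For fixed
$a$, the ratio $\|\Pi_Vg_a\|^2/\|g_a\|^2$ has a
$\mathrm{Beta}(m/2,(N_k-m)/2)$ law, or equals one if $m=N_k$. Its reciprocal
has mean $(N_k-2)/(m-2)\le C_kD^k/\nu$. By \eqref{eq:bench} and Fubini's
theorem, some fixed $V$ has mean squared error at most $C_kD^k/(\nu n)$. The
better of the two adversaries attains $C_kr_n^2$. \qed

\end{document}
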